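\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Ex{\mathbf{E}}
\def\T{\mathcal{T}}
\def\la{\langle}
\def\ra{\rangle}
\def\LL{\operatorname{ll}}

\title{Tensor Methods for Minimizing Convex Functions under a One-Sided H\"older Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of convex functions that lie below their $p$th-order Taylor polynomials regularized by $\frac{M}{p!}\|y-x\|^{p+\nu}$, where $\nu\in(0,1]$. The least such $M$ never exceeds the H\"older constant $H$ of the $p$th derivative, on which the known optimal bounds depend. For even $p$, we show that the two constants are comparable. For odd $p\geq 3$, their ratio can be arbitrarily large. In this case we prove that the randomized oracle complexity of reaching accuracy $\epsilon\leq MR^{p+\nu}$ from distance $R$ is
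$\Theta\big((MR^{p+\nu}/\epsilon)^{2/[3(p+\nu)-2]}+\log\log(4+H/M)\big)$.
The upper bound is attained by a universal scheme that evaluates the $p$th derivative only once. Its deterministic version loses a doubly logarithmic factor. The second term is necessary even if derivatives of all orders are available.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
The cubic regularization of Newton's method \cite{NP} and the tensor methods of \cite{NES6} move to a minimizer of a regularized Taylor polynomial. Grapiglia and Nesterov \cite{GN} extended these schemes to convex functions whose $p$th derivative is $\nu$-H\"older continuous with constant $H$. They obtained an accelerated method with complexity $\mathcal{O}(\epsilon^{-1/(p+\nu)})$ and, extending \cite{AR,NES6}, a lower bound of order
\begin{equation}
\left(HR^{p+\nu}/\epsilon\right)^{2/[3(p+\nu)-2]},
\label{eq:known}
\end{equation}
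where $R$ is the initial distance to a solution. By the technique of \cite{MS}, this bound was attained up to a logarithm in \cite{SJM}. The logarithm was removed in \cite{KG} for $\nu=1$ and in \cite{CHJJS} for all $\nu$.

The H\"older condition bounds the Taylor remainder from both sides. The models in \cite{GN} are motivated by the upper bound alone, which makes them majorants of the objective. Their analysis, however, uses the whole condition. For $p=1$ the distinction is immaterial, since a convex function that satisfies the upper bound has a H\"older continuous gradient \cite{BAJN,NES18}. It is natural to ask what happens for $p\geq2$. \emph{Is the complexity governed by $H$, or by the least coefficient $M$ for which the model is a majorant?} Our answer has three parts.
\begin{enumerate}
\item For even $p$, the upper bound implies the H\"older condition with $H=\mathcal{O}(M)$.
\item For odd $p\geq3$, this implication fails. Nevertheless, $H$ can be replaced by $M$ in (\ref{eq:known}) at an additive cost of order $\log\log(H/M)$. The corresponding method is randomized.
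\item This additive cost is unavoidable for every method. In particular, for odd $p\geq 3$ there is no complexity bound in terms of $M$, $R$ and $\epsilon$ alone.
\end{enumerate}

Functions majorized by their tensor models were recently considered in the nonconvex setting by Kabgani and Ahookhosh \cite{KA}, who note that they need not have H\"older continuous derivatives. We know of no earlier result on the oracle complexity of this class.

The closest work in technique is on second-order methods for functions with Lipschitz third derivative. Nesterov \cite{NES6,NES7} observed that convexity bounds the third derivative by the second and the fourth. Our Lemma \ref{lem:odd} starts from the same observation. Dorn \cite{DORN} obtained the sharp complexity of such methods, and we use his extrapolated starting points and his way of summing their errors. His inner solver rests on a bound for the gradient at the trial point, derived from the two-sided condition. We control only function values. We compensate for this with the randomized bias removal of \cite{BG}, which was applied to proximal points in \cite{ASI,RECAPP}.

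\subsection{Contents}
Section 2 defines the problem class and settles the even orders. Section 3 analyzes the basic step, and Section 4 accelerates it. Section 5 contains the lower bounds and the final complexity estimate (Theorem \ref{thm:main}). The estimates for Taylor remainders are proved in Appendix A.

\subsection{Notations and Generalities}
We work in $\R^n$ with the Euclidean norm, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. The Taylor polynomial of order $q$ of a function $F$ is
\[
\Phi^F_{x,q}(y)=\sum_{i=0}^q\frac{1}{i!}D^iF(x)[y-x]^i,
\]
and we omit the superscript when $F=f$. The norm of a symmetric $q$-linear form $A$ is $\max_{\|h\|\leq1}|A[h]^q|$. Expectation is denoted by $\Ex$. We write
\[
s=p+\nu,\qquad \LL(t)=\log_2\log_2(4+t).
\]
The letter $C$ denotes constants that depend only on $p$ and may change from line to line. The constants $c_1,c_2,c_3\geq1$ are fixed and also depend only on $p$. Constants in $\Theta(\cdot)$ may depend on $p$ and $\nu$.

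\section{Problem Statement}

Let $p\geq2$ and $\nu\in(0,1]$. We want to minimize over $\R^n$ a convex function $f$ that is $p$ times continuously differentiable. Following \cite{GN}, define
\[
H_{f,p}(\nu)=\sup_{x\neq y}\frac{\|D^pf(x)-D^pf(y)\|}{\|x-y\|^\nu},\qquad
\Omega^{(\nu)}_{x,p,M}(y)=\Phi_{x,p}(y)+\frac{M}{p!}\|y-x\|^{s}.
\]
Taylor's formula gives
\begin{equation}
|f(y)-\Phi_{x,p}(y)|\leq\frac{H_{f,p}(\nu)}{p!}\|y-x\|^s.
\label{eq:twosided}
\end{equation}
We are interested in the \emph{majorization constant}
\[
M_{f,p}(\nu)=\inf\left\{M\geq0:\ f(y)\leq\Omega^{(\nu)}_{x,p,M}(y)\ \text{ for all }x,y\in\R^n\right\}.
\]
By (\ref{eq:twosided}), $M_{f,p}(\nu)\leq H_{f,p}(\nu)$. Neither constant changes when a polynomial of degree at most two is added to $f$. Our assumptions are the following.
\begin{itemize}
\item[\textbf{H1}] $M_{f,p}(\nu)\leq M$, where $0<M<+\infty$.
\item[\textbf{H2}] The function $f$ attains its minimum $f^*$ at a point $x^*\in B(0,R)$.
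\end{itemize}
For $H\in[M,+\infty]$, let $\mathcal{F}(M,H,R)$ be the class of convex functions that satisfy H1, H2 and $H_{f,p}(\nu)\leq H$. For $M=H$ this is the usual H\"older class.

A call of the oracle returns $f$ and its derivatives up to order $p$ at one point. A randomized method chooses its test points and its output as measurable functions of the earlier answers and of a random seed. Let $N(\epsilon)$ be the least $T$ with the following property: in every dimension, some randomized method makes at most $T$ calls and, for each $f\in\mathcal{F}(M,H,R)$, returns a point with $f(x)-f^*\leq\epsilon$ with probability at least $1/2$. We set
\[
Q=MR^s/\epsilon
\]
and assume that $Q\geq1$.

For even orders, the one-sided condition gives nothing new.

\begin{theorem}\label{thm:even}
If $p$ is even, then $H_{f,p}(\nu)\leq 2^{2p+1}(s/\nu)M_{f,p}(\nu)$. This does not require the convexity of $f$.
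\end{theorem}

\begin{proof}
Suppose that H1 holds. Let $r=\|x-y\|>0$ and $\|u\|=1$. By Lemma \ref{lem:even}, the polynomial $t\mapsto(\Phi_{x,p}-\Phi_{y,p})(x+tru)$ is bounded in absolute value on $[-1,1]$ by $\frac{sM}{\nu p!}(1+2^s)r^s$. Its coefficient of $t^p$ is $\frac{r^p}{p!}(D^pf(x)-D^pf(y))[u]^p$. By Chebyshev's theorem, the absolute value of this coefficient is at most $2^{p-1}$ times that bound. Finally, $2^{p-1}(1+2^s)\leq2^{2p+1}$.
\end{proof}

From now on, $p\geq3$ is odd unless stated otherwise.

\begin{example}\label{ex:fair}
Let $\varphi(t)=|t|-\ln(1+|t|)$, so that $\varphi''(t)=(1+|t|)^{-2}$. The third derivative jumps downwards at zero, and $\varphi^{(4)}\leq6$ elsewhere. Hence every mollification of $\varphi$ has fourth derivative at most $6$ and satisfies H1 with $p=3$, $\nu=1$ and $M=3/2$. The H\"older constants of its third derivative tend to infinity as the width of the mollifier tends to zero.
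\end{example}

\section{Tensor schemes without acceleration}

Let $F$ be the sum of $f$ and a known convex quadratic function, possibly zero. Given a compact convex set $W$ and a point $z\in W$, compute
\begin{equation}
z^+\in\operatorname*{Argmin}_{u\in W}\Phi^F_{z,p-1}(u),
\label{eq:aux}
\end{equation}
with ties broken lexicographically. Define $\T_W(z)=z^+$ if $F(z^+)\leq F(z)$, and $\T_W(z)=z$ otherwise. This step takes at most two calls of the oracle and does not use the $p$th derivative. For $p=3$ it is a trust-region Newton step.

The next lemma shows that one step reduces the residual over $W$ by any prescribed factor, up to an additive error. This resembles iterative refinement for $\ell_p$-regression \cite{AKPS}.

\begin{lemma}\label{lem:step}
Suppose that H1 holds and $z\in W\subset B(z,r)$. Then, for all $\tau\geq1$,
\begin{equation}
F(\T_W(z))-\min_WF\leq\frac1\tau\Big(F(z)-\min_WF\Big)+c_2\tau Mr^s.
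\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
Let $G=F-\min_WF$. For $u\in W$, the oscillation of the convex function $F$ on the segment $[z,u]$ is at most $G(z)+G(u)$. Thus, by (\ref{eq:A1}) with $4\tau$ in place of $\tau$,
\[
|F(u)-\Phi^F_{z,p-1}(u)|\leq\frac{G(z)+G(u)}{4\tau}+4c_1\tau Mr^s.
\]
Using this at $z^+$ and at a minimizer of $F$ over $W$, we get from (\ref{eq:aux}) that
\[
G(z^+)\leq\frac{2G(z)+G(z^+)}{4\tau}+8c_1\tau Mr^s.
\]
This implies (\ref{eq:step}) with $c_2=11c_1$.
\end{proof}

A first consequence is that the residual quickly falls to the level $MR^s$.

\begin{theorem}\label{thm:init}
Suppose that H1 and H2 hold, and let $\eta\geq c_2M(2R)^s$. Let $z_0\in B(0,R)$ and $z_{t+1}=\T_{B(0,R)}(z_t)$, with $F=f$. Then $f(z_t)-f^*\leq8\eta$ for all $t\geq\LL((f(z_0)-f^*)/\eta)$.
\end{theorem}

\begin{proof}
Put $a_t=\max\{1,(f(z_t)-f^*)/(4\eta)\}$. Inequality (\ref{eq:step}) with $r=2R$ and $\tau=2\sqrt{a_t}$ gives $a_{t+1}\leq\sqrt{a_t}$. So $a_t\leq2$ as soon as $2^t\geq\log_2a_0$.
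\end{proof}

We now use the same step to compute proximal points. Fix $y\in\R^n$ and $\lambda,\rho>0$, and let
\[
F(x)=f(x)+\tfrac\lambda2\|x-y\|^2,\quad \bar x=\arg\min F,\quad G=F-F(\bar x),\quad D=\tfrac12\lambda\rho^2.
\]
By strong convexity,
\begin{equation}
\|u-\bar x\|\leq\rho\sqrt{G(u)/D}\quad\text{for all }u.
\label{eq:sc}
\end{equation}
We shall require that
\begin{equation}
2^{10}c_2M\rho^s\leq D.
\label{eq:small}
\end{equation}

\begin{mdframed}
\noindent\textbf{Algorithm 1. Inexact Proximal Step}\\[0.1cm]
\textbf{Step 0.} Given a starting point $w$ and an integer $J\geq0$, set $u_1=w$ and $j:=1$.\\
\textbf{Step 1.} If $F(u_j)-F(\T_{B(u_j,\rho)}(u_j))<D/4$, set $z_0=u_j$ and go to Step 3.\\
\textbf{Step 2.} Set $W_j=B(u_j,\rho)\cap B(w,\sqrt j\rho)$ and $u_{j+1}=\T_{W_j}(u_j)$. Set $j:=j+1$ and return to Step 1.\\
\textbf{Step 3.} Set $\delta_0=1$. For $l=0,\ldots,J-1$, set
\[
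z_{l+1}=\T_{B(z_l,\delta_l\rho)}(z_l),\qquad\delta_{l+1}=\tfrac14\delta_l^{5/4}.
\]
\end{mdframed}

The slowly growing ball in Step 2 makes the cost depend only polylogarithmically on the initial residual. This will be needed in Lemma \ref{lem:cost}.

\begin{theorem}\label{thm:prox}
Suppose that H1 and (\ref{eq:small}) hold. Then Algorithm 1 reaches Step 3 after at most
\begin{equation}
C\left(1+\frac{\|w-\bar x\|^2}{\rho^2}+\ln^2\Big(1+\frac{G(w)}{D}\Big)\right)
\label{eq:proxcost}
\end{equation}
calls of the oracle. Moreover, $G(z_l)\leq\delta_l^2D$ and $\|z_l-\bar x\|\leq\delta_l\rho$ for $0\leq l\leq J$.
\end{theorem}

\begin{proof}
Let $G(u)\geq D/4$, and let $u'$ be the point of the segment $[u,\bar x]$ at distance $\min\{\rho,\|u-\bar x\|\}$ from $u$. By convexity and (\ref{eq:sc}),
\[
F(u)-F(u')\geq\Gamma(u)\equiv G(u)\min\Big\{1,\frac{\rho}{\|u-\bar x\|}\Big\}\geq\min\{G(u),D\}\geq\frac D4.
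\]
If $u,u'\in W\subset B(u,\rho)$, then (\ref{eq:step}) with $\tau=2$ and (\ref{eq:small}) give
\begin{equation}
F(u)-F(\T_W(u))\geq\tfrac12\Gamma(u)-2^{-9}D\geq\tfrac14\Gamma(u).
\label{eq:decrease}
\end{equation}
Hence the test in Step 1 fails whenever $G(u_j)\geq D$, and so $G(z_0)<D$.

If the test fails, then clearly $G(u_j)\geq D/4$. Let $j_0=\max\{1,\lceil\|w-\bar x\|^2/\rho^2\rceil\}$. For $j\geq j_0$, both $u_j$ and $\bar x$ lie in $B(w,\sqrt j\rho)$. Then (\ref{eq:decrease}) applies to $W_j$, with $\Gamma(u_j)\geq G(u_j)/(2\sqrt j)$. The values $G(u_j)$ never increase. Therefore, if the test fails at some $j\geq j_0$, then
\[
\frac D4\leq G(u_j)\leq G(w)\prod_{i=j_0}^{j-1}\Big(1-\frac{1}{8\sqrt i}\Big)\leq G(w)\,e^{-(\sqrt j-\sqrt{j_0})/4}.
\]
This proves (\ref{eq:proxcost}).

Finally, assume that $G(z_l)\leq\delta_l^2D$. By (\ref{eq:sc}), $\bar x\in B(z_l,\delta_l\rho)$. Apply (\ref{eq:step}) with $\tau=32\delta_l^{-1/2}$. In view of (\ref{eq:small}) and $s\geq3$, we obtain
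\[
G(z_{l+1})\leq\tfrac1{32}\big(\delta_l^{5/2}+\delta_l^{s-1/2}\big)D\leq\tfrac1{16}\delta_l^{5/2}D=\delta_{l+1}^2D.\qedhere
\]
\end{proof}

\section{Accelerated tensor schemes}

We place Algorithm 1 inside an accelerated proximal point method \cite{GUL,MS}. As in \cite{KG,DORN}, the proximal coefficient is fixed in advance, and only the total cost of the inner iterations is bounded.

Besides $z_0$, we need a second estimate $\hat z$ of $\bar x$ with a small bias. Given an integer $k\geq1$, we consider two rules.
\begin{itemize}
\item[(R)] Draw $J\geq1$ with $\operatorname{Prob}(J=l)=2^{-l}$, independently of the past. Set $\hat z=z_0+2^J(z_J-z_{J-1})$.
\item[(D)] Let $J$ be the least integer with $\delta_J\leq k^{-1/2}$. Set $\hat z=z_J$.
\end{itemize}
Under (R), $\Ex J=2$ and, by Theorem \ref{thm:prox}, $\Ex\hat z=z_0+\sum_{l\geq1}(z_l-z_{l-1})=\bar x$. Also $\|z_J-z_{J-1}\|\leq\delta_{J-1}\rho\leq4^{1-J}\rho$. Under (D), $J\leq C\LL(k)$. Thus both rules ensure that
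\begin{equation}
\|\hat z-\bar x\|\leq3\rho\qquad\text{and}\qquad\|\Ex\hat z-\bar x\|\leq\rho/\sqrt k.
\label{eq:bias}
\end{equation}

\begin{mdframed}
\noindent\textbf{Algorithm 2. Accelerated Stage}\\[0.1cm]
\textbf{Step 0.} Given $x_0$, $\eta>0$ and an integer $k\geq1$, set $v_0=0$, $i:=1$ and
\[
\gamma=1/k,\qquad\lambda=\eta k^2/R^2,\qquad\rho=Rk^{-3/2},\qquad m=4k.
\]
\textbf{Step 1.} Set $y_i=(1-\gamma)x_{i-1}+\gamma v_{i-1}$. Set $w_i=x_0$ if $i=1$, and $w_i=2x_{i-1}-x_{i-2}$ otherwise.\\
\textbf{Step 2.} Run Algorithm 1 with $y=y_i$, $w=w_i$ and rule (R) or (D). Set $x_i=z_0$ and $\hat x_i=\hat z$.\\
\textbf{Step 3.} Let $v_i$ be the projection of $v_{i-1}+(\hat x_i-y_i)/\gamma$ onto $B(0,R)$.\\
\textbf{Step 4.} If $i<m-1$, set $i:=i+1$ and return to Step 1. Otherwise, output the point $x^+$ with the least value of $f$ among $x_0,\ldots,x_{m-1}$.
\end{mdframed}

Here $D=\eta/(2k)$, and condition (\ref{eq:small}) becomes
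\begin{equation}
k^{(3s-2)/2}\eta\geq2^{11}c_2MR^s.
\label{eq:k}
\end{equation}
For the analysis only, we also perform iteration $i=m$. Denote by $\bar x_i$ and $G_i$ the objects $\bar x$ and $G$ of the $i$th proximal problem, and put
\[
d_i=\bar x_i-y_i,\qquad\Delta_i=f(x_i)-f^*.
\]
Note that $\nabla f(\bar x_i)=-\lambda d_i$. Therefore
\begin{equation}
G_i(x)=f_i(x)+\tfrac\lambda2\|x-\bar x_i\|^2,\qquad
f_i(x)\equiv f(x)-f(\bar x_i)+\lambda\la d_i,x-\bar x_i\ra\geq0.
\label{eq:fi}
\end{equation}

\begin{lemma}\label{lem:energy}
Suppose that H1, H2 and (\ref{eq:k}) hold, and that $\|x_0-x^*\|\leq3R$. Then $\|x_i-x^*\|\leq3R$ for all $i$, and
\begin{equation}
\Ex\Big[\Delta_m+\gamma\sum_{i=0}^{m-1}\Delta_i+\frac\lambda8\sum_{i=1}^m\|d_i\|^2\Big]\leq\Delta_0+80\eta.
\label{eq:energy}
\end{equation}
Consequently, $\Ex f(x^+)-f^*\leq\frac14\Delta_0+20\eta$.
\end{lemma}

\begin{proof}
The proximal mapping is nonexpansive and fixes $x^*$. Since $\|v_{i-1}-x^*\|\leq2R$ and $\rho\leq\gamma R$, we get by induction
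\[
\|x_i-x^*\|\leq\rho+\|y_i-x^*\|\leq\rho+3(1-\gamma)R+2\gamma R\leq3R.
\]
Next, by the convexity of $f$,
\begin{align*}
f(\bar x_i)-f^*&\leq(1-\gamma)\Delta_{i-1}+\la\nabla f(\bar x_i),\bar x_i-(1-\gamma)x_{i-1}-\gamma x^*\ra\\
&=(1-\gamma)\Delta_{i-1}-\lambda\|d_i\|^2-\lambda\gamma\la d_i,v_{i-1}-x^*\ra.
\end{align*}
By Theorem \ref{thm:prox} and (\ref{eq:fi}),
\[
f(x_i)-f(\bar x_i)\leq D+\lambda\rho\|d_i\|\leq5D+\tfrac\lambda8\|d_i\|^2.
\]
Let $e_i=\hat x_i-\bar x_i$ and $P_i=\frac12\lambda\gamma^2\|v_i-x^*\|^2$. Since the projection is nonexpansive,
\[
P_i\leq P_{i-1}+\lambda\gamma\la d_i+e_i,v_{i-1}-x^*\ra+\tfrac\lambda2\|d_i+e_i\|^2.
\]
By (\ref{eq:bias}), the last term is at most $\frac34\lambda\|d_i\|^2+27D$. Also by (\ref{eq:bias}), the expectation of $\lambda\gamma\la e_i,v_{i-1}-x^*\ra$ given the past is at most $2\lambda\gamma R\rho/\sqrt k=4D$. Adding the last three displayed inequalities, we obtain
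\[
\Ex\big[\Delta_i+P_i+\tfrac\lambda8\|d_i\|^2\big]\leq\Ex\big[(1-\gamma)\Delta_{i-1}+P_{i-1}\big]+36D.
\]
Summation gives (\ref{eq:energy}), because $P_0\leq\eta/2$ and $36mD=72\eta$. The last claim follows from $\gamma m=4$.
\end{proof}

The next lemma shows that a proximal step costs a constant number of calls on average. The summation of second differences and the identities (\ref{eq:four}) are taken from the proof of Lemma 4.2 in \cite{DORN}.

\begin{lemma}\label{lem:cost}
Under the assumptions of Lemma \ref{lem:energy}, the expected number of calls made in Steps 1 and 2 of Algorithm 1, over the whole stage, is at most $Ck(1+\Delta_0/\eta)$.
\end{lemma}

\begin{proof}
Set $d_0=0$. For $1\leq i\leq m-1$, define
\begin{gather*}
q_i=x_{i+1}-2x_i+x_{i-1},\qquad\sigma_i=\Delta_{i+1}-2\Delta_i+\Delta_{i-1},\\
\beta_i=1+(\|d_{i-1}\|+\|d_i\|+\|d_{i+1}\|)/\rho.
\end{gather*}
By (\ref{eq:energy}),
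\begin{equation}
\Ex\sum_iD\beta_i^2\leq C(\Delta_0+\eta).
\label{eq:beta}
\end{equation}
Since $x_i-x_{i-1}=\gamma(v_{i-1}-x_{i-1})+(x_i-y_i)$, we have
\[
q_i=\gamma(v_i-v_{i-1})-\gamma(x_i-x_{i-1})+(x_{i+1}-y_{i+1})-(x_i-y_i).
\]
Here $\|x_i-y_i\|\leq\|d_i\|+\rho$ and $\gamma\|v_i-v_{i-1}\|\leq\|d_i\|+3\rho$. Moreover, $\gamma^2\|v_{i-1}-x_{i-1}\|\leq5\gamma^2R\leq5\rho$. Hence
\begin{equation}
\|q_i\|\leq3\|d_i\|+\|d_{i+1}\|+11\rho.
\label{eq:q}
\end{equation}
In particular, $\|q_i\|\leq11\rho\beta_i$, and $\|q_{i-1}\|\leq11\rho\beta_i$ if $i\geq2$.

The functions $f_i$ in (\ref{eq:fi}) are nonnegative. They satisfy $f_i(x_i)\leq D$ and
\begin{equation}
f_i(x_{j+1})-2f_i(x_j)+f_i(x_{j-1})=\sigma_j+\lambda\la d_i,q_j\ra.
\label{eq:second}
\end{equation}
Taking $j=i$, we see that $\sigma_i\geq-CD\beta_i^2$. On the other hand, the sum of all $\sigma_i$ telescopes and is at most $\Delta_0+\Delta_m$. Thus, by (\ref{eq:energy}) and (\ref{eq:beta}),
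\begin{equation}
\Ex\sum_i|\sigma_i|\leq C(\Delta_0+\eta).
\label{eq:sigma}
\end{equation}

Now let $2\leq i\leq m-1$ and $U_i=\beta_i^2+(|\sigma_{i-1}|+|\sigma_i|)/D\geq1$. Identity (\ref{eq:second}) with $j=i$ shows that $f_i(x_{i-1})$ and $f_i(x_{i+1})$ are at most $CDU_i$. With $j=i-1$, it then gives the same bound for $f_i(x_{i-2})$. The vector $h=(2q_{i-1}+q_i)/3$ satisfies $\|h\|\leq11\rho\beta_i$ and
\begin{equation}
x_{i-1}+h=\tfrac23x_{i-2}+\tfrac13x_{i+1},\qquad w_i=\tfrac12(x_{i-1}-3h)+\tfrac12x_{i+1}.
\label{eq:four}
\end{equation}
By the first identity and convexity, $0\leq f_i\leq CDU_i$ on the segment $[x_{i-1},x_{i-1}+h]$. Applying (\ref{eq:A2}) to $f_i$ and using (\ref{eq:small}), we get
\[
f_i(x_{i-1}-3h)\leq C(DU_i+M\rho^s\beta_i^s)\leq CDU_i^{s/2}.
\]
By the second identity, $f_i(w_i)\leq CDU_i^{s/2}$ as well. Since $w_i=x_i-q_{i-1}$, we also have $\|w_i-\bar x_i\|\leq12\rho\beta_i$. Hence $G_i(w_i)\leq CDU_i^{s/2}$, and (\ref{eq:proxcost}) is at most $CU_i$. By (\ref{eq:beta}) and (\ref{eq:sigma}),
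\[
\Ex\sum_iU_i\leq C(\Delta_0+\eta)/D\leq Ck(1+\Delta_0/\eta).
\]

For $i=1$, we have $G_1(x_0)\leq\Delta_0+\frac\lambda2\|x_0-y_1\|^2\leq\Delta_0+13\eta$. By (\ref{eq:sc}), the bound (\ref{eq:proxcost}) is at most $C(1+G_1(x_0)/D)\leq Ck(1+\Delta_0/\eta)$.
\end{proof}

The complete method runs the scheme of Theorem \ref{thm:init} and then a sequence of stages.

\begin{mdframed}
\noindent\textbf{Algorithm 3. Universal Accelerated Tensor Method}\\[0.1cm]
\textbf{Step 0.} Choose $z_0\in B(0,R)$ and integers $T_0\geq1$, $T\geq2$. Set $L=\lceil\frac{3p+1}{2}\log_2T\rceil$.\\
\textbf{Step 1.} Starting from $z_0$, apply $T_0$ steps $\T_{B(0,R)}$ with $F=f$. Call the result $X_0$.\\
\textbf{Step 2.} For $j=0,\ldots,L-1$, let $X_{j+1}$ be the output of Algorithm 2 with starting point $X_j$ and parameters
\[
\eta_j=2^{L-j}\epsilon/80,\qquad k_j=\big\lceil2^{2j/(3p+1)}\big\rceil.
\]
\end{mdframed}

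\begin{theorem}\label{thm:upper}
Suppose that H1 and H2 hold, and that
\[
T\geq c_3Q^{2/(3s-2)},\qquad T_0\geq\LL\Big(\frac{f(z_0)-f^*}{MR^s}\Big),
\]
where $c_3=80\cdot2^{p+11}c_2$. With rule (R), Algorithm 3 satisfies $\Ex f(X_L)-f^*\leq\epsilon$ and makes at most $C(T_0+T)$ calls in expectation. With rule (D), it satisfies $f(X_L)-f^*\leq\epsilon$ and makes at most $C(T_0+T\LL(T))$ calls.
\end{theorem}

\begin{proof}
Let $\vartheta=(3s-2)/(3p+1)\leq1$. For $0\leq j<L$,
\[
k_j^{(3s-2)/2}\eta_j\geq2^{\vartheta j+L-j}\frac{\epsilon}{80}\geq2^{\vartheta L}\frac{\epsilon}{80}\geq T^{(3s-2)/2}\frac{\epsilon}{80}\geq2^{p+11}c_2MR^s.
\]
So (\ref{eq:k}) holds at every stage. Since $k_0=1$, we also have $\eta_0\geq c_2M(2R)^s$, and Theorem \ref{thm:init} gives $f(X_0)-f^*\leq8\eta_0$. By Lemma \ref{lem:energy} and induction,
\[
\|X_j-x^*\|\leq3R\quad\text{and}\quad\Ex f(X_j)-f^*\leq80\eta_j=2^{L-j}\epsilon,\qquad0\leq j\leq L.
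\]
For $j=L$ this is the claimed accuracy. By Lemma \ref{lem:cost}, Steps 1 and 2 of Algorithm 1 take at most $Ck_j$ calls in expectation during stage $j$. Its Step 3 takes at most $Ck_j$ calls in expectation under (R), and at most $Ck_j\LL(k_j)$ calls under (D). It remains to note that $k_j\leq T$ and $\sum_{j<L}k_j\leq CT$.
\end{proof}

\begin{remark}
Algorithm 3 needs $R$, $\epsilon$ and the budgets $T_0$, $T$. It does not use $\nu$, $M$ or $H$, so Theorem \ref{thm:upper} applies with the most favorable $\nu$. Assumption H1 enters the proof only through Lemma \ref{lem:odd}, whose conclusions involve derivatives of order at most $p-1$ and pass to limits of mollifications. For instance, the bound $\mathcal{O}(\epsilon^{-1/5})$ holds for $\sum_i\varphi(\la a_i,x\ra-b_i)$ with $\varphi$ from Example \ref{ex:fair}, although the third derivative is discontinuous.
\end{remark}

\section{Lower complexity bounds under the one-sided condition}

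We now show that the cost of Step 1 in Algorithm 3 is inherent in the problem.

\subsection{Hard functions and Lower Complexity Bounds}

The hard functions have a minimizer $\xi\in[0,1]^n$. Its coordinate $\xi_j$ becomes visible only where $x^{(j-1)}$ is close to $\xi_{j-1}$, unless it is guessed. The cutoff functions that hide it have very large derivatives. We dominate them by terms with a negative derivative of order $p+1$, which cost nothing in H1.

Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Let $b(u,v)=\chi(u)\,v\,\chi(v)$. Define $\omega$ by $\omega^{(p+1)}(t)=\chi(t/2)$ and $\omega^{(i)}(0)=0$ for $i\leq p$. Then
\begin{equation}
|\omega^{(i)}(t)|\leq6|t|^{p-i},\qquad0\leq i\leq p.
\label{eq:omega}
\end{equation}
Let $A=2(p+1)!$ and $K=K_pn^2$, where $K_p\geq A$ is a sufficiently large constant depending only on $p$. Define
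\[
\Lambda_{n+1}=K,\qquad\kappa_j=\Lambda_{j+1}^{p+4},\qquad\Lambda_j=\kappa_j^{2s/\nu},\qquad j=n,\ldots,1.
\]
Note that $\kappa_j\geq K\geq48$ and $\Lambda_j\geq\kappa_j^8$. For $\xi\in[0,1]^n$, our function is
\begin{equation}
f_\xi(x)=\sum_{j=1}^n\theta_j(x^{(j)})-\sum_{j=1}^n\mu_j(x),
\label{eq:hard}
\end{equation}
where $\mu_1(x)=\theta_1'(\xi_1)x^{(1)}$ and
\begin{align*}
\theta_j(t)&=|t|^s+\tfrac12\Lambda_jt^2-\kappa_j\omega(t)-K\Lambda_j^2\,\omega(t/\Lambda_j),\\
\mu_j(x)&=\theta_j'(\xi_j)\,\Lambda_j\,b\big(K(x^{(j-1)}-\xi_{j-1}),\,x^{(j)}/\Lambda_j\big),\qquad j\geq2.
\end{align*}

\begin{lemma}\label{lem:hard}
The function $f_\xi$ is convex, and $f_\xi(x)-f_\xi(\xi)\geq\frac14\Lambda_n\|x-\xi\|^2$ for all $x$. Moreover,
\[
M_{f_\xi,p}(\nu)\leq A\qquad\text{and}\qquad H_{f_\xi,p}(\nu)\leq A\Lambda_1.
\]
\end{lemma}

\begin{proof}
Since $p\geq3$, we have $K\Lambda_j^{2-p}\leq1$. Thus, by (\ref{eq:omega}), the two terms with $\omega$ in $\theta_j$ together have $i$th derivative at most $12\kappa_j|t|^{p-i}$ in absolute value, for $i\leq p$. In particular, $|\theta_j'(\xi_j)|\leq s+\Lambda_j+12\kappa_j\leq2\Lambda_j$. Hence, for $j\geq2$ and $2\leq i\leq p+1$,
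\begin{equation}
\begin{aligned}
|D^i\mu_j(x)[h]^i|&\leq C\Lambda_j^2\big(K^i|h^{(j-1)}|^i+\Lambda_j^{-i}|h^{(j)}|^i\big)\\
&\leq\kappa_{j-1}|h^{(j-1)}|^i+K\Lambda_j^{2-i}|h^{(j)}|^i,
\end{aligned}
\label{eq:mask}
\end{equation}
provided that $K_p\geq C$.

Considering the cases $|t|^\nu\geq12\kappa_j$ and $|t|^\nu<12\kappa_j$, we get
\[
12\kappa_j|t|^{p-2}\leq|t|^{s-2}+(12\kappa_j)^{(s-2)/\nu}\leq|t|^{s-2}+\tfrac14\Lambda_j.
\]
So $\theta_j''\geq\frac34\Lambda_j$. Together with (\ref{eq:mask}) for $i=2$, this gives
\[
D^2f_\xi(x)[h]^2\geq\sum_j\big(\tfrac34\Lambda_j-\kappa_j-K\big)|h^{(j)}|^2\geq\tfrac12\Lambda_n\|h\|^2.
\]
Near $\xi$ we have $\mu_j(x)=\theta_j'(\xi_j)x^{(j)}$ for all $j$. Therefore $\nabla f_\xi(\xi)=0$, and the first claim follows.

Write $f_\xi(x)=\sum_j|x^{(j)}|^s+g(x)$, where $g$ is infinitely differentiable. The $p$th derivative of $|t|^s$ is $s(s-1)\cdots(\nu+1)\operatorname{sign}(t)|t|^\nu$, whose H\"older constant is at most $A$. As $\sum_j|h^{(j)}|^p\leq\|h\|^p$, the $p$th derivative of the sum also has H\"older constant at most $A$. Since $p+1$ is even,
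\begin{align*}
D^{p+1}g(x)[h]^{p+1}={}&-\sum_{j=1}^n\Big[\kappa_j\chi\Big(\frac{x^{(j)}}{2}\Big)+K\Lambda_j^{1-p}\chi\Big(\frac{x^{(j)}}{2\Lambda_j}\Big)\Big]|h^{(j)}|^{p+1}\\
&-\sum_{j=2}^nD^{p+1}\mu_j(x)[h]^{p+1}.
\end{align*}
On the support of $\mu_j$, we have $\chi(x^{(j-1)}/2)=\chi(x^{(j)}/(2\Lambda_j))=1$. Thus, by (\ref{eq:mask}), the whole expression is nonpositive. So $g$ lies below its Taylor polynomials of order $p$, and $M_{f_\xi,p}(\nu)\leq A$.

Finally, the same estimates give $\|D^ig(x)\|\leq14\kappa_1$ for $i=p,p+1$. Hence $H_{f_\xi,p}(\nu)\leq A+28\kappa_1\leq A\Lambda_1$.
\end{proof}

The next proof compares a method with a run on truncated functions. This is a standard device in randomized lower bounds (see, e.g., \cite{GKNS}).

\begin{theorem}\label{thm:lower}
Let $n\geq1$ and $H\geq\Lambda_1M$. For every randomized method that makes at most $n-1$ calls, there is a function $f\in\mathcal{F}(M,H,R)$ on $\R^n$ for which the output satisfies $f(x)-f^*>MR^s$ with probability at least $3/4$. This remains true if the oracle returns all existing derivatives at the test point.
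\end{theorem}

\begin{proof}
By Lemma \ref{lem:hard}, the functions
\[
x\mapsto\frac{MR^s}{An^{s/2}}f_\xi\big(\sqrt n\,x/R\big)
\]
belong to $\mathcal{F}(M,H,R)$. Let $\xi$ be uniformly distributed on $[0,1]^n$. By averaging, it suffices to fix the seed and show that the residual of the method on $f_\xi$ exceeds $An^{s/2}$ with probability at least $3/4$. We may assume that exactly $n-1$ calls are made.

Let $f_{\xi,t}$ be the function (\ref{eq:hard}) without the terms $\mu_j$, $j>t$. It depends only on $\xi_1,\ldots,\xi_t$. Consider the run in which the $t$th call is answered according to $f_{\xi,t}$. Denote its test points by $x_1,\ldots,x_{n-1}$ and its output by $x_n$. Then $x_t$ depends only on $\xi_1,\ldots,\xi_{t-1}$. Hence, with probability at least $1-6n^2/K\geq3/4$,
\[
|x_t^{(j)}-\xi_j|>3/K\qquad\text{for all }1\leq t\leq j\leq n.
\]
On this event, each $\mu_j$ with $j>t$ vanishes near $x_t$, so $f_\xi=f_{\xi,t}$ near $x_t$. By induction on $t$, the run coincides with the true run on $f_\xi$. By Lemma \ref{lem:hard}, its residual is at least $\Lambda_n/K^2>K^{s+1}\geq An^{s/2}$.
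\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $p\geq2$, $\nu\in(0,1]$, $0<M\leq H\leq+\infty$ and $Q=MR^{s}/\epsilon\geq1$. Then
\[
N(\epsilon)=\begin{cases}
\Theta\big(Q^{2/(3s-2)}\big),&\text{if $p$ is even},\\[1mm]
\Theta\big(Q^{2/(3s-2)}+\LL(H/M)\big),&\text{if $p$ is odd}.
\end{cases}
\]
In particular, $N(\epsilon)=+\infty$ if $p$ is odd and $H=+\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By Theorem 1 and Section 3.1 of \cite{CHJJS}, a deterministic method solves the problem with $\mathcal{O}(1+(\bar HR^s/\epsilon)^{2/(3s-2)})$ calls, given any $\bar H\geq H_{f,p}(\nu)$. For even $p$, we combine this with Theorem \ref{thm:even}.

For odd $p$ and finite $H$, let $z_0$ minimize $\Phi_{0,p}$ over $B(0,R)$. This takes one call, and $f(z_0)-f^*\leq HR^s$ by (\ref{eq:twosided}). Run Algorithm 3 with rule (R) and accuracy $\epsilon/4$. Interrupt it if the number of calls exceeds four times the bound of Theorem \ref{thm:upper}. By Markov's inequality, applied to the residual and to the number of calls, it succeeds with probability at least $1/2$.

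\emph{Lower bounds.} Assume that $N=N(\epsilon)$ is finite. We have $N\geq1$, because the class contains all convex quadratics with a minimizer in $B(0,R)$.

We use Proposition 3.1 of \cite{DORN} in the following form. For every $T\geq0$ and every sufficiently large dimension, there is a distribution on convex $C^\infty$ functions $g$ with a minimizer of norm one and with
\[
\sup_x\|D^2g(x)\|\leq C(T+1)^2,\qquad H_{g,p}(1)\leq C(T+1)^{(3p+1)/2},
\]
on which every randomized method with $T$ calls has residual at least $4$ with probability at least $3/4$.

The Landau--Kolmogorov inequality, applied along lines, gives $\|D^pg(x)\|\leq C(T+1)^{(3p-2)/2}$. Hence
\[
H_{g,p}(\nu)\leq\big(2\sup_x\|D^pg(x)\|\big)^{1-\nu}H_{g,p}(1)^\nu\leq C(T+1)^{(3s-2)/2}.
\]
If the right-hand side is at most $Q$, then the functions $\epsilon g(x/R)$ belong to $\mathcal{F}(M,M,R)$. For $T=N$ this would contradict the definition of $N$. So $Q\leq C(N+1)^{(3s-2)/2}$.

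For odd $p$, take $n=N+1$ in Theorem \ref{thm:lower}. Since $MR^s\geq\epsilon$, we must have
\[
H/M<\Lambda_1=(K_pn^2)^{c^n},\qquad c=2s(p+4)/\nu.
\]
Thus $\LL(H/M)$ is at most $N+1$ times a constant depending on $p$ and $\nu$.
\end{proof}

\subsection{Discussion}

For $M=H$, Theorem \ref{thm:main} reduces to (\ref{eq:known}). For odd $p$ and $M\ll H$, it improves on (\ref{eq:known}) by an unbounded factor. If $H=+\infty$, there is no bound that is uniform over the class, but Theorem \ref{thm:upper} still applies to each function. One can take $z_0=0$ and use $f(0)-f^*\leq R\|\nabla f(0)\|$.

A doubly logarithmic initial phase also appears in Theorem 3.2 of \cite{GN}. Under the H\"older condition with the full oracle it is unnecessary, as (\ref{eq:known}) shows. Dorn \cite{DORN} proved that it becomes necessary for $p=3$, $\nu=1$ when the third derivative is withheld. In Theorem \ref{thm:lower} no derivative is withheld, and the cost comes from the function class itself.

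One may also keep only the other half of (\ref{eq:twosided}), that is, assume a bound on $M_{-f,p}(\nu)$. For even $p$, Theorem \ref{thm:even} applied to $-f$ again yields the H\"older condition. For odd $p$, the $p$th derivative of $|t|^s$ is increasing. By (\ref{eq:remainder}), the hard functions in Section 5 of \cite{GN} then lie above their Taylor polynomials, and so do all their positive multiples. Thus this half alone gives no guarantee for the methods considered there.

\section{Conclusion}

We determined the randomized oracle complexity of convex minimization in terms of the majorization constant of the tensor model and the H\"older constant of the $p$th derivative. For every order, the polynomial term involves only the majorization constant. For even $p$, the reason is that the two constants are comparable. For odd $p\geq3$ they are not, and their ratio contributes exactly a doubly logarithmic term.

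Two questions remain open. For deterministic methods and odd $p$, our upper bound has an extra factor of order $\LL(Q)$ in the polynomial term, and we do not know whether it can be removed. Also, we have counted only calls of the oracle. The auxiliary problem (\ref{eq:aux}) is convex for $p=3$. For $p\geq5$ it may be nonconvex, and we have assumed that it is solved exactly.

\appendix
\section{Auxiliary Results}

Both lemmas below are proved by restriction to a line, so their constants do not depend on the dimension. For $\varphi\in C^p(\R)$, Taylor's formula reads
\begin{equation}
\varphi(t+h)-\Phi^\varphi_{t,p}(t+h)=\frac{h^p}{p!}\int_0^1p(1-\zeta)^{p-1}\big[\varphi^{(p)}(t+\zeta h)-\varphi^{(p)}(t)\big]\,d\zeta.
\label{eq:remainder}
\end{equation}

\subsection{Results for even orders}
For even $p$, an upper bound on the remainder implies a lower bound.

\begin{lemma}\label{lem:even}
Let $p$ be even, and let $f\in C^p(\R^n)$ satisfy H1. Then
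\[
|f(y)-\Phi_{x,p}(y)|\leq\frac{sM}{\nu\,p!}\|y-x\|^s\qquad\text{for all }x,y.
\]
\end{lemma}

\begin{proof}
Let $\varphi(t)=f(x+tu)$ with $\|u\|=1$, and put $\psi=\varphi^{(p)}$. Let $Z_1,Z_2,\ldots$ be independent random variables with density $pz^{p-1}$ on $[0,1]$, so that $\Ex Z_1^\nu=p/s$. Use (\ref{eq:remainder}) with $t=a+\delta$ and $h=-\delta$. Since $p$ is even, H1 gives
\[
\Ex\,\psi(a+Z_1\delta)\leq\psi(a+\delta)+M|\delta|^\nu\qquad\text{for all }a,\delta\in\R.
\]
Iterating this inequality, we obtain
\[
\Ex\,\psi(a+Z_1\cdots Z_k\delta)\leq\psi(a+\delta)+M|\delta|^\nu\sum_{i=0}^{k-1}(p/s)^i.
\]
The products $Z_1\cdots Z_k$ tend to zero almost surely, and $\psi$ is continuous. Letting $k\to\infty$, we get $\psi(a)\leq\psi(a+\delta)+(s/\nu)M|\delta|^\nu$. Since $a$ and $\delta$ are arbitrary, $\psi$ is $\nu$-H\"older continuous with constant $sM/\nu$. The claim now follows from (\ref{eq:remainder}).
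\end{proof}

\subsection{Results for odd orders}
For odd $p$, convexity yields a relative error bound for the Taylor polynomial of order $p-1$. It also controls the function behind a segment by its values on the segment.

\begin{lemma}\label{lem:odd}
Let $p\geq3$ be odd, and let $F\in C^p(\R^n)$ be convex with $M_{F,p}(\nu)\leq M$. Given $x,h\in\R^n$, let $V$ be the oscillation (maximum minus minimum) of $F$ on the segment $[x,x+h]$. Then, for all $\tau\geq1$,
\begin{align}
|F(x+h)-\Phi^F_{x,p-1}(x+h)|&\leq V/\tau+c_1\tau M\|h\|^s,\label{eq:A1}\\
F(x-3h)-F(x)&\leq c_1\big(V+M\|h\|^s\big).\label{eq:A2}
\end{align}
\end{lemma}

\begin{proof}
Denote
\[
\varphi(t)=F(x+th),\quad P=\Phi^\varphi_{0,p-1},\quad\bar M=M\|h\|^s,\quad S(t)=\sum_{j=2}^{p-1}|\varphi^{(j)}(t)|.
\]
By convexity and majorization, for all $t,\zeta\in\R$,
\[
0\leq\varphi(t+\zeta)-\varphi(t)-\zeta\varphi'(t)\leq\sum_{j=2}^p\frac{\varphi^{(j)}(t)}{j!}\zeta^j+\frac{\bar M}{p!}|\zeta|^s.
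\]
Since $p$ is odd, we can choose $\zeta=\pm\tau$ so that the term of order $p$ is nonpositive. This gives
\begin{equation}
|\varphi^{(p)}(t)|\leq p!\,S(t)/\tau+\tau\bar M\qquad\text{for all }t\in\R,\ \tau\geq1.
\label{eq:top}
\end{equation}
The function $S$ is locally Lipschitz. By (\ref{eq:top}) with $\tau=1$, almost everywhere
\[
|S'|\leq S+|\varphi^{(p)}|\leq(p!+1)(S+\bar M).
\]
So Gronwall's inequality yields $S(t)\leq C(S(0)+\bar M)$ for $|t|\leq3$. Substituting this in (\ref{eq:top}) and using Taylor's formula, we obtain
\begin{equation}
|\varphi(t)-P(t)|\leq C\big(S(0)/\tau+\tau\bar M\big)\qquad\text{for }|t|\leq3,\ \tau\geq1.
\label{eq:rel}
\end{equation}

The oscillation on $[0,1]$ is a norm on the polynomials of degree at most $p-1$ modulo constants. By the equivalence of norms and (\ref{eq:rel}),
\[
|\varphi'(0)|+S(0)\leq C\Big(\max_{[0,1]}P-\min_{[0,1]}P\Big)\leq C\big(V+S(0)/\tau+\tau\bar M\big).
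\]
Taking for $\tau$ a sufficiently large constant, we absorb the term with $S(0)$ on the right and get
\begin{equation}
|\varphi'(0)|+S(0)\leq C(V+\bar M).
\label{eq:coef}
\end{equation}
Now (\ref{eq:rel}) gives $|\varphi(t)-P(t)|\leq C(V/\tau+\tau\bar M)$ for $|t|\leq3$ and all $\tau\geq1$. With $t=1$ and $C\tau$ in place of $\tau$, this is (\ref{eq:A1}). With $t=-3$ and $\tau=1$, it gives (\ref{eq:A2}), because $|P(-3)-P(0)|\leq C(V+\bar M)$ by (\ref{eq:coef}).
\end{proof}

\end{document}
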